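\documentclass[10pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B_1}
\newcommand{\D}{\mathcal D}
\newcommand{\Y}{\mathcal Y}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The stability exponent of shallow neural networks in electrical impedance tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine how the width of a shallow ReLU network governs the stability of the inverse conductivity problem on the cube $(0,1)^d$, $d\ge2$. On networks with $n$ neurons and bounded weights, we prove H\"older stability with exponent $cn^{-1/d}$. The hyperplanes of the neurons are unknown and need not be separated. The estimate interpolates between the data norm and the Barron norm, and in this form the order $n^{-1/d}$ is optimal. If the inner weights are integers bounded by $q\ge n$, the stability is Lipschitz, and the best constant lies between $q^{cn^{1/d}}$ and $q^{Cn^{1/d}}$. As a consequence, the expanding neural network method converges at a H\"older rate whenever the exact conductivity is a finite network.
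\end{abstract}

\maketitle

\section{Introduction}

We consider electrical impedance tomography (EIT) on $\Omega=(0,1)^d$, $d\ge2$, written as the operator equation
\begin{equation}\label{op}
A(f):=\Lambda_f=g,\qquad \|g^\delta-g\|_{\Y}\le\delta .
\end{equation}
Here $f$ is the conductivity, $\Lambda_f$ is the Dirichlet-to-Neumann map of $\nabla\cdot(f\nabla u)=0$, the data space is $\Y=\mathcal L(H^{1/2}(\partial\Omega),H^{-1/2}(\partial\Omega))$, and only $g^\delta$ is known.

Wang, Zhu and Zhang \cite{WZZ} regularize equations of this kind by searching in the classes $X_{n,r}$ of two-layer ReLU networks with width $n$ and radius $r$. Their expanding neural network method increases $n$ until the discrepancy principle holds; see \cite{ZWZ} for deep networks. They ask whether stability limits the size of the network, and EIT on the unit square is one of their examples. Their convergence proof rests on a compactness property that is uniform in $n$. It therefore gives no rate for this method, and it does not show what is gained by keeping $n$ small.

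Under smoothness bounds, problem \eqref{op} is logarithmically stable \cite{Al}, and no better \cite{Ma}. Lipschitz stability holds for piecewise constant \cite{AV} and piecewise linear \cite{AHGS} conductivities on a known partition, and on other known finite-dimensional spaces \cite{AS,Ha}. The constant can grow exponentially in a power of the number of unknowns \cite{Ro}. Some infinite-dimensional classes with Lipschitz stability are given in \cite{GHH}.

The results nearest to ours allow unknown interfaces. They treat polygonal or polyhedral inclusions under a priori nondegeneracy conditions \cite{BFV,ABFV}, or compact subsets of finite-dimensional manifolds \cite{AAS}. They do not cover $X_{n,r}$, whose $n$ hyperplanes may cross, coalesce, or run into the edges of $\Omega$. We know of no earlier H\"older estimate for EIT on this class. This raises three questions.
\begin{itemize}
\item[(\textbf{Q1}):] Does a bound on the width turn logarithmic stability into H\"older stability?
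\item[(\textbf{Q2}):] How fast does the stability deteriorate as the width grows?
\item[(\textbf{Q3}):] Does the expanding neural network method inherit a convergence rate?
\end{itemize}

The answers come from the fact that every hyperplane of a shallow network reaches the boundary. On a facet, the data locate the trace of a hyperplane with high resolution, but they see its inclination only through exponentially ill-conditioned moments. A hyperplane can thus hide only if it shares its trace with many others on each facet that it meets. We show that hiding to order $K$ takes about $K^d$ neurons. The resulting exponent $n^{-1/d}$ is much larger than the exponent of order $1/n$ for recovering $n$ point masses from their first moments \cite{WY}.

Several of our tools are classical. Products of harmonic exponentials go back to Calder\'on \cite{Ca}, and solutions concentrating at a boundary point to \cite{KV,SU}. Lemma~\ref{turan} is in the spirit of Tur\'an's power sum method \cite{Tu}. Lemma~\ref{product} combines Newton interpolation, used as in \cite{WY}, with a slicing argument related to the Loomis--Whitney inequality \cite{LW}. The networks in Section~\ref{sec:opt} are analogues of the switching components of discrete tomography \cite{HT}.

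Section~\ref{sec:pre} fixes the notation and states three auxiliary lemmas. Sections~\ref{sec:main}, \ref{sec:opt} and \ref{sec:enn} answer (Q1), (Q2) and (Q3), respectively. Section~\ref{sec:con} lists what remains open.

\section{Preliminaries of networks and discrete measures}\label{sec:pre}

Fix $0<\alpha<r$. The constants $c,C>0$ depend only on $d,\alpha,r$ unless stated otherwise. We write $x=(x',x_d)$, $\langle y\rangle=(1+|y|^2)^{1/2}$, $\|\cdot\|_\infty=\|\cdot\|_{C(\overline\Omega)}$ and $\nu(\phi)=\int\phi\,d\nu$. As in \cite{WZZ}, let
\[
X_{n,r}=\Big\{\frac1n\sum_{j=1}^na_j(\boldsymbol b_j\cdot x+c_j)_+:\ |a_j|\le r,\ \|\boldsymbol b_j\|_1+|c_j|=1\Big\},\qquad X_{n,\infty}=\bigcup_{r<\infty}X_{n,r}.
\]
The subclass $X^q_{n,r}$ is defined by requiring each $(\boldsymbol b_j,c_j)$ to be a multiple of an integer vector with entries in $[-q,q]$. The Barron norm $\|f\|_{\B}$ is the infimum of $\int|a|(\|\boldsymbol b\|_1+|c|)\,d\rho$ over all probability measures $\rho$ with $f=\int a(\boldsymbol b\cdot x+c)_+\,d\rho$ on $\Omega$. The admissible conductivities are
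\[
\D=\{f:\ \alpha\le f\le r,\ \Lip f\le r\}.
\]
Every $f\in X_{n,r}$ with $f\ge\alpha$ belongs to $\D$.

Let $f_1,f_2\in\D$ and $v_1,v_2\in H^1(\Omega)$, and let $u_i$ solve $\nabla\cdot(f_i\nabla u_i)=0$ with the boundary values of $v_i$. Since $\Lambda_f$ annihilates constants, Alessandrini's identity gives
\begin{equation}\label{ales}
\Big|\int_\Omega(f_1-f_2)\nabla u_1\cdot\nabla u_2\Big|=|\langle(\Lambda_{f_1}-\Lambda_{f_2})v_1,v_2\rangle|\le C\|\Lambda_{f_1}-\Lambda_{f_2}\|_{\Y}\|\nabla v_1\|_{L^2}\|\nabla v_2\|_{L^2}.
\end{equation}

Let $Z=S^{d-1}\times\R$ be the set of affine functions $\ell(x)=w\cdot x+t$ with $|w|=1$. The next three lemmas are proved in Appendix~\ref{app}.

\begin{lemma}\label{reduced}
Every $f\in X_{n,\infty}$ can be written on $\Omega$ as $f=\ell_0+\sum_ja_j(\ell_j)_+$. Here $\ell_0$ is affine, there are at most $n$ functions $\ell_j\in Z$, and the hyperplanes $H_j=\{\ell_j=0\}$ are distinct and meet $\Omega$. Moreover:
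\begin{enumerate}
\item[(a)] $\|f\|_\infty$, $\Lip f$ and $\sum_j|a_j|$ are at most $\|f\|_{\B}$.
\item[(b)] If $f\in X^q_{n,\infty}$, then $\|f\|_{\B}\le Cn^2q^3\|f\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{turan}
Let $n\ge2$ and $G(\omega)=\sum_{j=1}^nc_je^{i\omega s_j}$, with $s_j\in\R$ and $\sum_j|c_j|\le1$. For $T>0$ and every integer $J\ge1$,
\[
\sup_{[-T,T]}|G|\le Cn^2\sup_{[T,(2J+1)T]}|G|+Cn^4/J .
\]
\end{lemma}

\begin{lemma}\label{product}
Let $m,k_0,K\ge1$ be integers, $B\ge2$ and $\epsilon>0$. Let $\nu$ be a complex measure of total variation at most $1$, carried by at most $K^m$ points of $[-B,B]^m$. Suppose that
\[
|\nu(b_i^k\psi)|\le\epsilon\|\psi\|_{C^{k_0}}
\]
whenever $1\le i\le m$, $0\le k\le2K$, and $\psi(b)$ does not depend on $b_i$. Then $|\nu(e^{i\xi\cdot b})|\le B^{CK}\epsilon^c$ for $|\xi|\le B$, where $c,C$ depend only on $m,k_0$.
\end{lemma}

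By a \emph{partition of mesh $h$} we mean the functions $\chi_I(s)=\chi(s/h-I)$, $I\in\mathbb Z$. Here $\chi\ge0$ is a fixed element of $C_c^\infty(-1,1)$ whose integer translates sum to $1$. Each point lies in at most two of the supports.

\section{H\"older stability}\label{sec:main}

Only the difference of the two conductivities has to be a network. The theorem therefore also covers network perturbations of an arbitrary Lipschitz background.

\begin{theorem}\label{main}
There is $c=c(d,\alpha,r)>0$ with the following property. If $n\ge2$, $f_1,f_2\in\D$ and $f_1-f_2\in X_{n,\infty}$, then
\begin{equation}\label{holder}
\|f_1-f_2\|_\infty\le n\,\|f_1-f_2\|_{\B}^{1-\beta}\,\|\Lambda_{f_1}-\Lambda_{f_2}\|_{\Y}^{\beta},\qquad\beta=cn^{-1/d}.
\end{equation}
\end{theorem}

The proof occupies the rest of this section. Assume $f_1\ne f_2$ and put $f=(f_1-f_2)/\|f_1-f_2\|_{\B}$. Let $\varepsilon\in(0,1]$ be any number with
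\begin{equation}\label{eps}
\|\Lambda_{f_1}-\Lambda_{f_2}\|_{\Y}\le\varepsilon\|f_1-f_2\|_{\B}.
\end{equation}
We extend $f$ to $\R^d$ by the formula of Lemma~\ref{reduced}, and define the even measure
\[
\mu=\frac12\sum_ja_j(\delta_{\ell_j}+\delta_{-\ell_j})\quad\text{on }Z .
\]
The normalization enters only through the bounds $|f|\le1$ and $\Lip f\le1$ on $\Omega$, and $\sum_j|a_j|\le1$. We may therefore apply the symmetries of the cube freely.

\subsection{The moments seen through a facet}

Let $F$ be the facet $\{x_d=0\}$. Fix a real even function $\widehat V\in C_c^\infty(\R^{d-1}\setminus\{0\})$ equal to $1$ for $1/8\le|\xi|\le11$, and set
\[
V_y(x)=\int\widehat V(\xi)e^{i\xi\cdot(x'-y)-|\xi|x_d}\,d\xi,\qquad y\in\R^{d-1}.
\]
These functions are real, harmonic and rapidly decreasing in $\{x_d\ge0\}$.

\begin{lemma}\label{blowup}
We have $|f|\le C\varepsilon$ on $\partial\Omega$. For $x_0\in F$, $0<h\le1$ and $\Omega_h=(\Omega-x_0)/h$,
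\[
\Big|\int_{\Omega_h}f(x_0+hx)\,\nabla V_{y_1}\cdot\nabla V_{y_2}\,dx\Big|\le C\langle y_1\rangle\langle y_2\rangle(\varepsilon+h^2).
\]
\end{lemma}

\begin{proof}
Put $v_i(x)=h^{1-d/2}V_{y_i}((x-x_0)/h)$. The integral equals $\int_\Omega f\nabla v_1\cdot\nabla v_2$, and
\[
\|\nabla v_i\|_{L^2}\le C,\qquad\big\||x-x_0|\nabla v_i\big\|_{L^2}\le Ch\langle y_i\rangle .
\]
Let $u_i$ be as in \eqref{ales}. Since $v_i$ is harmonic,
\[
\int_\Omega f_i|\nabla(u_i-v_i)|^2=-\int_\Omega(f_i-f_i(x_0))\nabla v_i\cdot\nabla(u_i-v_i).
\]
Hence $\|\nabla(u_i-v_i)\|_{L^2}\le Ch\langle y_i\rangle$. We now replace $u_i$ by $v_i$ in \eqref{ales}. We use $|f(x)|\le|f(x_0)|+|x-x_0|$ in the two mixed terms, and $|f|\le1$ in the term containing both differences. This gives
\[
\Big|\int_\Omega f\nabla v_1\cdot\nabla v_2\Big|\le C\langle y_1\rangle\langle y_2\rangle\big(\varepsilon+h|f(x_0)|+h^2\big).
\]
Taking $y_1=y_2=0$ and $h\to0$ yields $|f(x_0)|\le C\varepsilon$ in the relative interior of $F$. Symmetry and continuity extend this to $\partial\Omega$, and the second assertion follows.
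\end{proof}

Every $\ell\in Z$ that is not constant on $F$ has a unique representation
\begin{equation}\label{coord}
\ell(x)=\sin\theta\,\ell'(x')+\cos\theta\,x_d,\qquad0<\theta<\pi,\quad\ell'(x')=e\cdot x'+t',\quad|e|=1 .
\end{equation}
Thus $\ell'$ describes the trace of the hyperplane and $\theta$ its inclination. Functions of $(\ell',\theta)$ are extended by zero to the other points of $Z$.

\begin{proposition}\label{moments}
Let $k_0=2d+4$ and $0<\sigma\le1/2$. Let $\psi(\ell')$ be supported where $\max_F\ell'\ge\sigma$ and $\min_F\ell'\le-\sigma$. Then, for every odd integer $k$,
\[
\big|\mu\big(\psi(\ell')\sin^2\theta\,e^{ik\theta}\big)\big|\le C^{|k|}(n/\sigma)^C\varepsilon^{c_0}\|\psi\|_{C^{k_0}},
\]
with a constant $c_0=c_0(d)>0$.
\end{proposition}

\begin{proof}
By conjugation we may assume $k>0$.

\emph{Step 1: localization.} Each $\ell'$ in the support of $\psi$ vanishes at a point of $F$ whose distance from the relative boundary of $F$ is at least $3c_1\sigma$, where $c_1=c_1(d)$. A partition of unity, which costs a factor $\sigma^{-C}$, reduces the proof to the following case. There are such a point $y$ and a unit vector $e_0\in\R^{d-1}$ for which, on the support of $\psi$,
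\[
e\cdot e_0\ge\tfrac34,\qquad\ell'(y+se_0)=(e\cdot e_0)(s-s_\ell),\qquad|s_\ell|\le c_1\sigma .
\]
We use $(e,s_\ell)$ as coordinates. Let $\vartheta$ be a cutoff equal to $1$ on $[-c_1\sigma,c_1\sigma]$ and supported in $[-2c_1\sigma,2c_1\sigma]$, with $|\vartheta'|\le C/\sigma$. Fourier inversion gives
\[
\psi=\vartheta(s_\ell)\int\psi_\omega(e)e^{i\omega s_\ell}\,d\omega,\qquad\|\psi_\omega\|_{C^{k_0-2}}\le C\langle\omega\rangle^{-2}\|\psi\|_{C^{k_0}}.
\]
Put $T=\varepsilon^{-1/4}$. The range $|\omega|>T$ contributes at most $C\varepsilon^{1/4}\|\psi\|_{C^{k_0}}$. It thus suffices to prove
\begin{equation}\label{goal}
\big|\mu\big(\chi(e)\vartheta(s_\ell)e^{i\omega s_\ell}\sin^2\theta\,e^{ik\theta}\big)\big|\le C^k(n/\sigma)^C\varepsilon^c,\qquad|\omega|\le T,
\end{equation}
for $\chi$ supported in $\{e\cdot e_0\ge3/4\}$ with $\|\chi\|_{C^{k_0-2}}\le1$.

\emph{Step 2: a test kernel.} Fix $\widehat\varphi\in C_c^\infty(1/2,2)$ with $2\pi\widehat\varphi(1)=1$. Then $\varphi(s)=\int\widehat\varphi(p)e^{-ips}dp$ satisfies $\int\varphi(s)e^{is}ds=1$. Let $\kappa\in[2,3]$ and $0<\gamma\le1/2$, and let $\pi_\gamma$ be a standard mollifier of radius $\gamma$ centered at $\kappa$. Define
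\begin{gather*}
S(\zeta,\lambda)=|\zeta|\,(\zeta\cdot e_0)\,\chi(\zeta/|\zeta|)\,\widehat\varphi(\zeta\cdot e_0)\,\pi_\gamma(\lambda/|\zeta|),\\
\Psi(x)=\iint S(\zeta,\lambda)e^{i\zeta\cdot x'-\lambda x_d}\,d\zeta\,d\lambda .
\end{gather*}

The map $(\xi_1,\xi_2)\mapsto(\zeta,\lambda)=(\xi_1+\xi_2,|\xi_1|+|\xi_2|)$ is a proper surjective submersion over $\{\lambda>|\zeta|\}$. The image of Lebesgue measure therefore has a smooth positive density $D$ there. In these variables,
\[
(i\xi_1,-|\xi_1|)\cdot(i\xi_2,-|\xi_2|)=\tfrac12(\lambda^2-|\zeta|^2).
\]
The function $2S/((\lambda^2-|\zeta|^2)D)$ of $(\xi_1,\xi_2)$ is supported where $1/8\le|\xi_i|\le11$, and its $C^{2d+2}$ norm is at most $\gamma^{-C}$. Write it as $\iint M(y_1,y_2)e^{-i(y_1\cdot\xi_1+y_2\cdot\xi_2)}dy_1dy_2$. Then
\[
\Psi=\iint M(y_1,y_2)\,\nabla V_{y_1}\cdot\nabla V_{y_2}\,dy_1dy_2,\qquad\iint|M|\langle y_1\rangle\langle y_2\rangle\le\gamma^{-C}.
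\]

Let $x_0=y+se_0$ with $|s|\le2c_1\sigma$. In $\{x_d>0\}\setminus\Omega_h$ we have $h|x|\ge c_1\sigma$, so that $|f(x_0+hx)|\le C(h|x|/\sigma)^2$. Together with Lemma~\ref{blowup}, this gives
\begin{equation}\label{tested}
\Big|\int_{x_d>0}f(x_0+hx)\Psi(x)\,dx\Big|\le\gamma^{-C}\sigma^{-2}(\varepsilon+h^2).
\end{equation}

\emph{Step 3: the response of a neuron.} Functions that are affine in $x'$ do not contribute to \eqref{tested}, because $S$ vanishes near $\zeta=0$. We may thus orient each $\ell_j$ so that $e\cdot e_0\ge0$. For fixed $\lambda$,
\[
\int(e\cdot x'+t)_+\int S(\zeta,\lambda)e^{i\zeta\cdot x'}d\zeta\,dx'=-(2\pi)^{d-2}\int_0^\infty p^{-2}S(pe,\lambda)e^{-ipt}\,dp .
\]
Indeed, the second derivatives in $t$ agree by the Fourier slice theorem, and both sides vanish as $t\to-\infty$. We insert $t=\ell'(x_0)/h+x_d\cot\theta$ and integrate in $x_d$, which produces the factor $(\lambda+ip\cot\theta)^{-1}$. After the substitution $\lambda=\kappa'p$, the integral in \eqref{tested} becomes
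\[
-2(2\pi)^{d-2}h\int\pi_\gamma(\kappa')\,\mu\Big(\chi(e)W_{\kappa'}(\theta)\,\varphi\Big(\frac{s-s_\ell}h\Big)\Big)d\kappa',\qquad W_\kappa(\theta)=\frac{\sin^2\theta}{\kappa\sin\theta+i\cos\theta}.
\]
For $\kappa\ge1$ we have $|W_\kappa|\le1$ and $|\partial_\kappa W_\kappa|\le1$. Hence, with $\omega=1/h$, the sum
\[
\Sigma(s)=\mu\big(\chi(e)W_\kappa(\theta)\varphi(\omega(s-s_\ell))\big)
\]
is bounded by $C\gamma+\gamma^{-C}\sigma^{-2}(\varepsilon\omega+1/\omega)$. Let $T\le\omega\le5T^2$, and choose $2\gamma$ to be a small power of $\varepsilon$. We obtain $|\Sigma|\le C\sigma^{-2}\varepsilon^c$ on the support of $\vartheta$.

\emph{Step 4: low frequencies.} The sum $\Sigma$ has at most $n$ terms and $|\varphi|^{1/2}$ is integrable, so $\omega\int|\Sigma|^{1/2}ds\le Cn$. With Step 3, this gives $\omega\int|\vartheta\Sigma|\,ds\le Cn\sigma^{-1}\varepsilon^c$. On the other hand,
\[
\omega\int\vartheta(s)\Sigma(s)e^{i\omega s}ds=G(\omega)+O\Big(\frac1{\sigma\omega}\Big),\qquad G(\omega)=\mu\big(\chi(e)W_\kappa(\theta)\vartheta(s_\ell)e^{i\omega s_\ell}\big).
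\]
Thus $|G|\le(n/\sigma)^C\varepsilon^c$ on $[T,5T^2]$. By Lemma~\ref{turan} with $J=\lceil T\rceil$, a bound of the same form holds on $[-T,T]$.

\emph{Step 5: analytic continuation.} With $z=(\kappa-1)/(\kappa+1)$,
\[
W_\kappa(\theta)=\frac2{i(1+\kappa)}\,\frac{\sin^2\theta\,e^{i\theta}}{1-ze^{2i\theta}}.
\]
Fix $|\omega|\le T$ and consider the holomorphic function
\[
z\mapsto\mu\Big(\chi(e)\vartheta(s_\ell)e^{i\omega s_\ell}\,\frac{\sin^2\theta\,e^{i\theta}}{1-ze^{2i\theta}}\Big),\qquad|z|<1 .
\]
It is bounded by $4$ for $|z|\le3/4$, and by $(n/\sigma)^C\varepsilon^c$ on $[1/3,1/2]$. The two-constants theorem in the slit disc gives a bound of the latter form on $|z|=1/4$. Its Taylor coefficients are the quantities in \eqref{goal}, so Cauchy's estimates complete the proof.
\end{proof}

\subsection{From moments to smooth test functions}\label{sec:seq}

Put $K=\lceil n^{1/d}\rceil$. We shall prove that there is $L_0=L_0(d,\alpha,r)\ge1$ such that
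\begin{equation}\label{claim}
\text{if }0<\eta\le1/n\text{ and \eqref{eps} holds with }\varepsilon=\eta^{L_0K},\text{ then }\|f\|_\infty\le\eta .
\end{equation}
Suppose not. For $\iota=1,2,\dots$ there are then $n,\eta,f_1,f_2$ with $\varepsilon=\eta^{\iota K}$ and $\|f\|_\infty>\eta$. All objects below depend on $\iota$, which we suppress. We use three terms for such sequences.
\begin{itemize}
\item A quantity is \emph{moderate} if its modulus is at most $\eta^{-LK}$ for some $L$ independent of $\iota$.
\item It is \emph{negligible} if, for every $L$, its modulus is at most $\eta^{LK}$ for large $\iota$.
\item A smooth function is \emph{regular} if its $C^{LK}$ norm is moderate for every fixed integer $L$. Norms are taken in a fixed finite analytic atlas.
\end{itemize}

Fixed positive powers of $\varepsilon$ are negligible, and so is the product of a negligible and a moderate quantity. Since $2\le K\le n\le1/\eta$, the numbers $n^{LK}$ and $(LK)!$ are moderate. The rules of Leibniz and Fa\`a di Bruno therefore show that regularity is preserved by products. It is also preserved by composition with maps that are holomorphic and bounded by $\eta^{-L}$ in a complex $\eta^L$-neighborhood of the relevant set. We build all cutoffs at scales $\eta^L$ from fixed Gevrey functions. Their derivatives of order $j$ are bounded by $C^{j+1}(j!)^2\eta^{-Lj}$, so they are regular.

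For two vertices $v^+,v^-$ of $\Omega$, let
\[
U(v^+,v^-,\sigma)=\{\ell\in Z:\ \ell(v^+)\ge\sigma,\ \ell(v^-)\le-\sigma\}.
\]
We first treat the hyperplanes that cross a given edge away from a few crowded points.

\begin{lemma}\label{edge}
Every edge $E$ of $\Omega$ contains a set $P_E$ of at most $2K$ points with the following property. Let $v^\pm$ be the endpoints of $E$ in either order, and let $\sigma=\eta^L$ with $L\ge1$ fixed. Let $\Phi$ be regular and supported in $U(v^+,v^-,\sigma)$, and suppose that $\Phi(\ell)=0$ whenever $\ell$ has a zero in $P_E$. Then $\mu(\Phi)$ is negligible.
\end{lemma}

\begin{proof}
By symmetry and evenness of $\mu$, we may take $v^-=0$ and $v^+=(0,\dots,0,1)$. We use the coordinates
\[
\ell(x)=(x_d-s-b\cdot x')/\langle b\rangle,\qquad s\in\R,\quad b\in\R^{d-1}.
\]
On the support of $\Phi$ we have $\sigma\le s\le1-\sigma$ and $\langle b\rangle\le1/\sigma$. Hence $\Phi$ is regular in $(s,b)$.

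Take a partition $\chi_I(s)$ of mesh $h=\varepsilon^{c_0/(2k_0)}$. Call $I$ \emph{heavy} if more than $K^{d-1}$ of the $H_j$ cross the open edge transversally at a height in the support of $\chi_I$, and \emph{light} otherwise. Since $n\le K^d$, there are at most $2K$ heavy indices. Let $P_E$ contain one crossing point for each. By the mean value theorem, the heavy indices contribute to $\mu(\Phi)=\sum_I\mu(\chi_I\Phi)$ at most $h$ times a moderate quantity. This is negligible.

Let $N=C_1K$, where the integer $C_1\ge2$ is chosen below. Write
\[
\langle b\rangle^{2N+1}\Phi(s,b)=\int g_\xi(s)e^{i\xi\cdot b}\,d\xi .
\]
Each $g_\xi$ is supported in $[\sigma,1-\sigma]$, and $R=\int\langle\xi\rangle^K\|g_\xi\|_{C^{k_0}}d\xi$ is moderate.

Fix $L'\ge1$ and put $B=\eta^{-L'}$. Take a light index $I$ and a function $g$ supported in $[\sigma,1-\sigma]$ with $\|g\|_{C^{k_0}}\le1$. Let $\nu$ be the image under $(s,b)\mapsto b$ of
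\[
1_{[-B,B]^{d-1}}(b)\,\chi_I(s)\,g(s)\,\langle b\rangle^{-2N-1}\mu .
\]
It has at most $K^{d-1}$ atoms. We check the hypothesis of Lemma~\ref{product}.

Let $\hat b$ be $b$ without its $i$th entry. For the facet $\{x_i=0\}$, the coordinates \eqref{coord} are
\[
\ell'=\frac{x_d-s-\sum_{j\ne i}b_jx_j}{\langle\hat b\rangle},\qquad\sin\theta=\frac{\langle\hat b\rangle}{\langle b\rangle},\qquad\cos\theta=-\frac{b_i}{\langle b\rangle}.
\]
Thus $(s,\hat b)$ is a function of $\ell'$, and for $0\le k\le2K$,
\[
b_i^k\langle b\rangle^{-2N-1}=(-1)^k\langle\hat b\rangle^{k-2N-1}\sin^2\theta\cdot\big(\sin^{2N-1-k}\theta\cos^k\theta\big).
\]
The last factor is a combination of odd harmonics of order less than $2N$. The moduli of its coefficients sum to at most $1$.

Given $\psi(\hat b)$, multiply it by a cutoff equal to $1$ on $[-B,B]^{d-2}$ and supported in $[-2B,2B]^{d-2}$. This does not change $\nu(b_i^k\psi)$. Removing the indicator from the definition of $\nu$ then costs at most $B^{2K-2N}\sup|\psi|$. Proposition~\ref{moments} applies to what remains, with $c\sigma/B$ in place of $\sigma$. So the hypothesis holds with
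\[
\epsilon=B^{2K-2N}+C^N(nNB/\sigma)^Ch^{-k_0}\varepsilon^{c_0}.
\]
The second term is negligible, so $\epsilon\le2B^{2K-2N}$ for large $\iota$.

Choose $C_1=C_1(d)$ so large that Lemma~\ref{product} gives $|\nu(e^{i\xi\cdot b})|\le B^{-K}$ for $|\xi|\le B$. Removing the indicator once more costs at most $B^{-K}$. We apply this to the normalized functions $g_\xi$ and integrate in $\xi$. The range $|\xi|>B$ contributes at most $RB^{-K}$, so $|\mu(\chi_I\Phi)|\le3RB^{-K}$. At most $2n$ light indices contribute, $R$ does not depend on $L'$, and $L'$ is arbitrary. The lemma follows.
\end{proof}

The condition on $P_E$ can be removed by interpolation in $\theta$.

\begin{lemma}\label{facet}
Let $v^\pm$ be vertices of a common facet, and let $\sigma=\eta^L$ with $L\ge1$ fixed. If $\phi$ is regular and supported in $U(v^+,v^-,\sigma)$, then $\mu(\phi)$ is negligible.
\end{lemma}

\begin{proof}
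Let the facet be $F=\{x_d=0\}$. On the support of $\phi$ we have $\sin\theta\ge c\sigma$ and
\begin{equation}\label{margin}
\ell'(v^+)\ge\sigma,\qquad\ell'(v^-)\le-\sigma .
\end{equation}
Hence $\phi=\sin^2\theta\,e^{i\theta}g(\ell',z)$, where $z=e^{2i\theta}$ runs over the unit circle, and $g$ is regular and vanishes unless \eqref{margin} holds.

Let $\Gamma$ be a simple path of edges that rises from $v^+$ to the facet $\{x_d=1\}$, runs within that facet, and descends to $v^-$. For $p\in\Gamma$, put $\zeta_p=\ell'(p')+ip_d$ and $z_p=\overline{\zeta_p}/\zeta_p$. Under \eqref{margin} we have $|\zeta_p|\ge\sigma$. Since $\ell(p)=\operatorname{Im}(e^{i\theta}\zeta_p)$,
\begin{equation}\label{node}
|\ell(p)|=\tfrac12|\zeta_p|\,|z-z_p|\ge\tfrac12\sigma|z-z_p| .
\end{equation}
List as $p_1,\dots,p_m$ the points of $P_E$ for all edges $E\subset\Gamma$, together with $K$ copies of each vertex of $\Gamma$. Then $m\le CK$. Let $Q(\ell',z)$ be the Newton interpolation polynomial of $g(\ell',\cdot)$ at $z_{p_1},\dots,z_{p_m}$, so that
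\begin{equation}\label{newton}
g-Q=g[z_{p_1},\dots,z_{p_m},z]\prod_{j=1}^m(z-z_{p_j}).
\end{equation}

The divided differences of $g$ of order $j\le m$ are regular, uniformly in $j$, even where nodes coincide. To see this, expand $g=\sum_kg_k(\ell')z^k$. The $j$th divided difference of $z^k$ is, up to sign, a sum of at most $(|k|+j+1)^j$ Laurent monomials in the nodes, each of degree at most $|k|+j$. Its derivatives of order $O(K)$ in $(\ell',z)$ are thus bounded by a moderate quantity times $\langle k\rangle^{O(K)}$. This growth is absorbed by the coefficients, because $\sum_k\langle k\rangle^{L'K}\|g_k\|_{C^{L'K}}$ is moderate for every $L'$.

In particular, $Q$ has degree less than $CK$ in $z$, and its coefficients have moderate $C^{k_0}$ norms and vanish unless \eqref{margin} holds. By Proposition~\ref{moments}, $\mu(\sin^2\theta\,e^{i\theta}Q)$ is negligible.

It remains to treat $\phi_1=\sin^2\theta\,e^{i\theta}(g-Q)$. By \eqref{node} and \eqref{newton}, it vanishes whenever $\ell$ has a zero in some $P_E$ with $E\subset\Gamma$. For the same reason, $|\phi_1(\ell)|\le R|\ell(v)|^K$ for every vertex $v$ of $\Gamma$, with $R$ moderate.

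Let $\sigma'=\eta^{L'}$. For each such $v$, multiply $\phi_1$ by a regular cutoff that vanishes for $|\ell(v)|\le\sigma'$ and equals $1$ for $|\ell(v)|\ge2\sigma'$. This changes $\mu(\phi_1)$ by at most $R(2\sigma')^K$. The product is regular on $Z$, since $\sin\theta\ge c\sigma'$ on its support. Split it according to the signs of $\ell$ at the vertices of $\Gamma$. This gives boundedly many regular pieces. On each piece $\ell(v^+)>0>\ell(v^-)$, so the sign changes along some edge of $\Gamma$, and Lemma~\ref{edge} applies. Since $R$ does not depend on $L'$ and $L'$ is arbitrary, $\mu(\phi_1)$ is negligible.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

We continue with the sequence of Section~\ref{sec:seq}. Let $Z_0$ be the set of $\ell\in Z$ that do not change sign on $\Omega$. If $d=2$, we add to $Z_0$ the four $\ell$ that vanish on a diagonal of the square. Let $m(\ell)$ be the maximum of $\min\{\ell(v^+),-\ell(v^-)\}$ over all pairs of vertices on a common facet. We claim that
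\begin{equation}\label{geom}
\dist(\ell,Z_0)\le Cm(\ell),\qquad\ell\notin Z_0 .
\end{equation}
By symmetry, let $\ell=w\cdot x-t$ with $w_1\ge\dots\ge w_d\ge0$ and $0<t\le\|w\|_1/2$. The facet $\{x_d=0\}$ gives $m(\ell)\ge\min\{t,u\}$, where $u=\|w\|_1-w_d-t$. Also $\dist(\ell,Z_0)\le t$. If $d\ge3$, then $u\ge\|w\|_1/6\ge t/3$. If $d=2$, then $u=w_1-t\ge(w_1-w_2)/2$, so $\ell$ is within $Cu$ of $(x_1+x_2-1)/\sqrt2$. This proves \eqref{geom}.

Fix $L\ge1$ and put $\sigma=\eta^L$. The constants below do not depend on $L$. Restrict to $Z$ a regular partition of unity of $\R^{d+1}$ at scale $\sigma$. At most $\sigma^{-C}$ of its members $\vartheta_i$ meet $Z\setminus Z_0$. Choose a point $\ell^i$ in the support of each. If $\phi$ is $1$-Lipschitz and vanishes on $Z_0$, then
\[
\phi=\sum_i\phi(\ell^i)\vartheta_i+O(\sigma),
\]
and this remains true if we keep only the terms with $\dist(\ell^i,Z_0)\ge C_2\sigma$. By \eqref{geom}, Lemma~\ref{facet} applies to each remaining $\vartheta_i$ once $C_2$ is large. Hence, for large $\iota$,
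\begin{equation}\label{lip}
|\mu(\phi)|\le C\sigma\Lip\phi\qquad\text{for all }\phi\text{ vanishing on }Z_0 .
\end{equation}

For $x\in\overline\Omega$, let $x^0$ and $x^1$ be obtained by replacing $x_1$ with $0$ and $1$. Put
\[
\phi_x(\ell)=\ell(x)_+-(1-x_1)\ell(x^0)_+-x_1\ell(x^1)_+ .
\]
This function is even and uniformly Lipschitz, and it vanishes if $\ell$ does not change sign on $\Omega$. By Lemma~\ref{blowup}, $\mu(\phi_x)=f(x)+O(\varepsilon)$. For $d\ge3$, \eqref{lip} therefore gives $\|f\|_\infty\le C\sigma$.

For $d=2$, the values of $\phi_x$ on the two diagonals are $-G_1(x)/\sqrt2$ and $-G_2(x)/\sqrt2$, where
\[
G_1(x)=\min\{x_1,x_2\}-x_1x_2,\qquad G_2(x)=G_1(1-x_1,x_2).
\]
Fix two Lipschitz functions on $Z$, each equal to $1$ on one diagonal and to $0$ on the rest of $Z_0$. Subtracting the appropriate multiples of them from $\phi_x$ and using \eqref{lip}, we get
\[
f=\kappa_1G_1+\kappa_2G_2+O(\sigma),\qquad|\kappa_1|,|\kappa_2|\le C .
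\]
For $x_0=(s,0)$ with $s\in\{1/3,2/3\}$, it follows that
\[
f(x_0+hx)=hx_2\big(\kappa_1(1-s)+\kappa_2s\big)+O(h^2|x|^2+\sigma)\qquad\text{on }\Omega_h .
\]
We apply Lemma~\ref{blowup} with $y_1=y_2=0$ and $h=\sqrt\sigma$. Since $\int_{\Omega_h}x_2|\nabla V_0|^2\ge c$, the two values of $s$ give $|\kappa_1|+|\kappa_2|\le C\sqrt\sigma$.

In every dimension, then, $\|f\|_\infty\le C\eta^{L/2}$ for large $\iota$. As $\eta\le1/2$, this contradicts $\|f\|_\infty>\eta$ when $L$ is large. So \eqref{claim} holds.

Finally, let $\beta=1/(2L_0n^{1/d})\le1/(L_0K)$ and
\[
\eta=\big(\|\Lambda_{f_1}-\Lambda_{f_2}\|_{\Y}/\|f_1-f_2\|_{\B}\big)^\beta .
\]
If $0<\eta\le1/n$, then \eqref{claim} gives $\|f\|_\infty\le\eta$. The case $\eta=0$ follows by applying \eqref{claim} with arbitrarily small values. If $\eta>1/n$, then $\|f\|_\infty\le1<n\eta$. This proves \eqref{holder}.\qed

\begin{itemize}
\item \textbf{Answer to Q1:} Yes. The difference of two members of $X_{n,r}$ lies in $X_{2n,\infty}$ and has Barron norm at most $2r$. Hence, on the whole class $X_{n,r}\cap\D$,
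\[
\|f_1-f_2\|_\infty\le Cn\,\|\Lambda_{f_1}-\Lambda_{f_2}\|_{\Y}^{cn^{-1/d}}.
\]
\end{itemize}

\section{Optimality and Lipschitz constants}\label{sec:opt}

We now construct networks with $O(K^d)$ neurons that are invisible to order $K$ in the linearized data. Let $\mathcal L$ be the set of the $2(d-1)$ functions $x_i$ and $1-x_i$, $1\le i<d$. For $K\ge2$ and $0<\eta\le1/(4dK)$, define
\[
f_{K,\eta}(x)=\sum_{k\in\{0,\dots,K\}^{\mathcal L}}\ \prod_{l\in\mathcal L}(-1)^{k_l}\binom K{k_l}\cdot\Big(x_d-\frac12-\eta\sum_{l\in\mathcal L}k_l\,l(x')\Big)_+ .
\]

\begin{proposition}\label{ghost}
The network $f_{K,\eta}$ has at most $(3dK)^d$ distinct neurons, and $1\le\|f_{K,\eta}\|_{\B}\le C^K$. For every real harmonic $v\in H^1(\Omega)$,
\[
\Big|\int_\Omega f_{K,\eta}|\nabla v|^2\Big|\le(CK\eta)^K\|\nabla v\|_{L^2}^2 .
\]
\end{proposition}

\begin{proof}
We have $\sum_lk_ll=m_0+\sum_{i<d}m_ix_i$ with integers $0\le m_0\le(d-1)K$ and $|m_i|\le K$. This gives the count. The upper bound on the norm is the triangle inequality. The hyperplane $\{x_d=1/2\}$ occurs only for $k=0$, with coefficient $1$, so Lemma~\ref{reduced}(a) gives the lower bound.

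Up to a null set, $(0,1)^{d-1}$ is the disjoint union of the sets $U_l$ on which $l$ is the smallest member of $\mathcal L$. Fix $l$ and all indices other than $k_l$. On $U_l\times(0,1)$, the sum over $k_l$ gives, up to sign, the $K$th difference with step $\eta$ of
\[
\Theta(s)=\int_{U_l}\int_0^1\big(x_d-\lambda(x')-s\,l(x')\big)_+|\nabla v|^2\,dx_d\,dx',\qquad0\le s\le K\eta .
\]
Here $\lambda$ is affine and $1/2\le\lambda+sl\le3/4$. With $P=(x',\lambda+sl)$,
\[
\Theta^{(K)}(s)=\int_{U_l}l^K\,\big(\partial_d^{K-2}|\nabla v|^2\big)(P)\,dx' .
\]
The ball $B(P,l/2)$ lies in $\Omega$. Interior estimates for harmonic functions therefore bound the integrand by
\[
C^KK!\;l^{2-d}\int_{B(P,l/2)}|\nabla v|^2 .
\]
For fixed $y\in\Omega$, the points $x'$ with $y\in B(P,l/2)$ satisfy $l(x')\asymp l(y')$ and fill a set of measure at most $Cl(y')^{d-1}$. Fubini's theorem now gives $|\Theta^{(K)}|\le C^KK!\,\|\nabla v\|_{L^2}^2$, and also justifies the differentiation. The $K$th difference is at most $\eta^K$ times this bound. Summing over the remaining indices and over $l$ costs a factor $C^K$.
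\end{proof}

\begin{theorem}\label{optimal}
Let $r>2\alpha$. There is $n_0$ such that the following statements hold for $n\ge n_0$.
\begin{enumerate}
\item[(i)] Suppose that $0<\beta\le1$ and that, with some finite constant $C_n$,
\[
\|f_1-f_2\|_\infty\le C_n\|f_1-f_2\|_{\B}^{1-\beta}\|\Lambda_{f_1}-\Lambda_{f_2}\|_{\Y}^\beta
\]
for all $f_1,f_2\in X_{n,r}\cap\D$. Then $\beta\le Cn^{-1/d}$.
\item[(ii)] For an integer $q\ge n$, let $L(n,q)$ be the least constant such that
\[
\|f_1-f_2\|_\infty\le L(n,q)\|\Lambda_{f_1}-\Lambda_{f_2}\|_{\Y}
\]
for all $f_1,f_2\in X^q_{n,r}\cap\D$. Then $q^{cn^{1/d}}\le L(n,q)\le q^{Cn^{1/d}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the upper bound in (ii), apply Theorem~\ref{main} with width $2n$ and insert Lemma~\ref{reduced}(b). This gives $L(n,q)\le(Cn^3q^3)^{1/\beta}$, where $\beta=c(2n)^{-1/d}$.

For the other assertions, let $K$ be the largest integer with $(3dK)^d\le n/2$. Let $q\ge n$, let $1/\eta$ be the largest even integer not exceeding $q$, and put $f=f_{K,\eta}$. Multiplying the inner weights of $f$ by $1/\eta$ shows that $f\in X^q_{n,\infty}$. By Lemma~\ref{reduced}(b) and Proposition~\ref{ghost}, $\|f\|_\infty\ge cn^{-2}q^{-3}$.

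The constant $f_0=r/2$ can be represented in $X^q_{n,r}$ by $\lceil n/2\rceil$ of the $n$ neurons. Hence $f_0$ and $f_0+tf$ belong to $X^q_{n,r}\cap\D$ for small $t>0$. For harmonic $v$, Alessandrini's identity and the energy estimate give
\[
\langle(\Lambda_{f_0+tf}-\Lambda_{f_0})v,v\rangle=t\int_\Omega f|\nabla v|^2+O\big(t^2\|f\|_\infty^2\|\nabla v\|_{L^2}^2\big).
\]
The operator on the left is symmetric, so Proposition~\ref{ghost} yields
\[
\limsup_{t\to0}t^{-1}\|\Lambda_{f_0+tf}-\Lambda_{f_0}\|_{\Y}\le(CK/q)^K .
\]

Insert this pair into the estimate in (i), divide by $t$, and let $t\to0$. We get $q^{-3}\le C_n'q^{-K\beta}$ for all large $q$, so $\beta\le3/K$. In the same way, $L(n,q)\ge cn^{-2}q^{-3}(q/(CK))^K$. Since $K\le\sqrt q$ and $n\le q$, this is at least $cq^{K/4-5}$ when $n_0$ is large. As $K\asymp n^{1/d}$, the proof is complete.
\end{proof}

\begin{itemize}
\item \textbf{Answer to Q2:} The best exponent in the interpolation estimate \eqref{holder} has exact order $n^{-1/d}$. If the inner weights are stored with finite precision, the problem is Lipschitz stable, although the hyperplanes remain unknown. The logarithm of the best constant then has exact order $n^{1/d}\log q$.
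\end{itemize}

\section{A convergence rate for the expanding neural network method}\label{sec:enn}

We apply Algorithm~1 of \cite{WZZ} to \eqref{op}, restricted to admissible conductivities. Fix $\tau>1$, widths $n_1<n_2<\cdots$, and radii $r(n)\nearrow r$. At the width $n=n_k$, minimize $\|\Lambda_f-g^\delta\|_{\Y}$ over the compact set $X_{n,r(n)}\cap\D$, skipping empty sets. Stop at the first width $n(\delta)$ at which the minimum is at most $\tau\delta$, and let $f^\delta$ be a minimizer.

\begin{corollary}\label{enn}
Let $f^\dagger=\sum_{j=1}^ma_j(\boldsymbol b_j\cdot x+c_j)_+\ge\alpha$, with $\|\boldsymbol b_j\|_1+|c_j|=1$ and $r^\dagger=\sum_j|a_j|<r$, and let $g=\Lambda_{f^\dagger}$. Let $n^*$ be the first $n_k$ with $n_k(1-r^\dagger/r(n_k))\ge m$. Then, for every $\delta>0$,
\[
n(\delta)\le n^*,\qquad\|f^\delta-f^\dagger\|_\infty\le Cn^*\big((\tau+1)\delta\big)^{c(n^*)^{-1/d}} .
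\]
\end{corollary}

\begin{proof}
Split the $j$th neuron into $\lceil n^*|a_j|/r(n^*)\rceil$ equal copies. This uses at most $n^*$ neurons, so $f^\dagger\in X_{n^*,r(n^*)}\cap\D$. Its residual is at most $\delta$, and hence $n(\delta)\le n^*$. The difference $f^\delta-f^\dagger$ lies in $X_{2n^*,\infty}$ and has Barron norm at most $2r$. Since $\|\Lambda_{f^\delta}-\Lambda_{f^\dagger}\|_{\Y}\le(\tau+1)\delta$, Theorem~\ref{main} gives the estimate.
\end{proof}

\begin{itemize}
\item \textbf{Answer to Q3:} If the exact conductivity is a finite network, the method converges uniformly at a H\"older rate, without knowing the width of that network. This covers the conductivity $x_1+x_2+1$ of \cite[Example~3]{WZZ}, with full boundary data. For any $f^\dagger$, two members of $X_{n,r}\cap\D$ that pass the discrepancy test differ by at most $Cn(2\tau\delta)^{cn^{-1/d}}$. This decays faster than every power of $1/|\log\delta|$ as long as $n\le|\log\delta|^{d'}$ with $d'<d$.
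\end{itemize}

\section{Conclusion and outlook}\label{sec:con}

On the cube, bounding the width of a ReLU network with bounded weights makes EIT H\"older stable. The quantity $n^{1/d}$ governs both the exponent and, for integer inner weights, the Lipschitz constant.

Two limitations should be noted. First, the optimality in Theorem~\ref{optimal} concerns the interpolation estimate and the Lipschitz constants. We have not shown that $n^{-1/d}$ remains the best order when $\|f_1-f_2\|_{\B}$ is replaced by its bound $2r$, nor that the rate in Corollary~\ref{enn} is optimal. Second, we use the full Dirichlet-to-Neumann map, whereas the computations in \cite{WZZ} use one voltage pattern. We do not know whether that pattern determines every network conductivity.

\appendix
\section{Proofs of the lemmas in Section~\ref{sec:pre}}\label{app}

\subsection{Proof of Lemma~\ref{reduced}}
The representation follows from $(-\ell)_+=\ell_+-\ell$, since a neuron whose hyperplane misses $\Omega$ is affine on $\Omega$.

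(a) The bounds on $\|f\|_\infty$ and $\Lip f$ hold neuron by neuron. Let $\rho$ represent $f$ with finite cost, and put $w=\nabla\ell_j$. For almost every $x\in H_j\cap\Omega$, dominated convergence gives
\[
a_j=\lim_{h\downarrow0}\frac{f(x+hw)-2f(x)+f(x-hw)}h=\int_{\{\boldsymbol b\cdot x+c=0\}}a\,|\boldsymbol b\cdot w|\,d\rho .
\]
After averaging over $x\in H_j\cap\Omega$, only the parameters whose hyperplane is $H_j$ contribute. These parameter sets are disjoint for different $j$. Thus $\sum_j|a_j|\le\int|a|\|\boldsymbol b\|_1\,d\rho$.

(b) Let $L_j$ be a nonzero multiple of $\ell_j$ with integer coefficients in $[-q,q]$. It is at least $1$ at one vertex and at most $-1$ at another. Hence $H_j$ contains a $(d-1)$-dimensional disc of radius $c/q$ whose distance from $\partial\Omega$ is at least $c/q$.

Let $k\ne j$. If $H_k$ is not parallel to $H_j$, the gradient of $L_k$ along $H_j$ has length $|\nabla L_j\wedge\nabla L_k|/|\nabla L_j|\ge c/q$. If it is parallel, $L_k$ is a constant of modulus at least $1/q$ on $H_j$. So for $t<1/q$, the inequality $|L_k|\le t$ holds on a proportion at most $Cq^2t$ of the disc. Taking $t=c/(nq^2)$, we find a point of the disc at distance at least $c/(nq^3)$ from all other hyperplanes. A second difference at this point gives $|a_j|\le Cnq^3\|f\|_\infty$. Finally,
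\[
\|f\|_{\B}\le C\Big(\|\ell_0\|_\infty+\sum_j|a_j|\Big)\le C\Big(\|f\|_\infty+\sum_j|a_j|\Big),
\]
which proves (b).\qed

\subsection{Proof of Lemma~\ref{turan}}
Let $M(z)=(1-z)/(1-(1-1/n)z)$. We have $|M|\le1+1/n$ for $|z|\le1$, and $|M'|\le4n$ for $|z|\le1+n^{-2}$. Thus $|M|\le1+5/n$ on the larger disc, and
\[
R(z)=\prod_{j=1}^nM(e^{-2iTs_j}z)=1+\sum_{k\ge1}p_kz^k,\qquad|p_k|\le e^5(1+n^{-2})^{-k}.
\]
Since $R(e^{2iTs_j})=0$ for all $j$, we have $G(\omega)=-\sum_{k\ge1}p_kG(\omega+2kT)$. For $|\omega|\le T$ and $k\le J$, the point $\omega+2kT$ lies in $[T,(2J+1)T]$. The lemma follows from $|G|\le1$, $\sum_k|p_k|\le Cn^2$ and $\sum_{k>J}|p_k|\le Cn^4/J$.\qed

\subsection{Proof of Lemma~\ref{product}}
We may assume $\epsilon\le1$. Let $P$ interpolate $e^{i\xi_1b_1}$ at no more than $2K$ points of $[-B,B]$. Its Newton coefficients are bounded by $B^k/k!$, so the moduli of its monomial coefficients sum to at most $B^{CK}$. For $m=1$, it suffices to interpolate at the atoms of $\nu$.

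Let $m\ge2$, write $b=(b_1,b')$, and take a partition $\chi_I(b_1)$ of mesh $h=\epsilon^{1/(2k_0)}$. Call $I$ heavy if the support of $\chi_I(b_1)$ contains more than $K^{m-1}$ atoms. There are at most $2K$ heavy indices. For each, take the first coordinate of one of its atoms as a node of $P$, and put $P=0$ if there are none. With $R=e^{i\xi_1b_1}-P$,
\[
\nu(e^{i\xi\cdot b})=\nu(Pe^{i\xi'\cdot b'})+\sum_I\nu(R\chi_Ie^{i\xi'\cdot b'}).
\]
The first term is at most $B^{CK}\epsilon$ by hypothesis. Each heavy term is at most $B^{CK}h$, because $R$ has a zero in the support of $\chi_I$.

For any other $I$, project $B^{-C'K}R\chi_I\nu$ onto the variable $b'$. If $C'$ is large, the projection satisfies the hypotheses in dimension $m-1$, with $h^{-k_0}\epsilon=\sqrt\epsilon$ in place of $\epsilon$. By induction, this term is at most $B^{CK}\epsilon^c$. At most $2K^m\le B^{CK}$ indices contribute, which completes the proof.\qed

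\end{document}
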